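\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Limits of Greedy and Oracle Budget Feasible Mechanisms\\ for Monotone Submodular Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buyer with a budget $B$ and a monotone submodular valuation hires from $n$ sellers whose costs are private. The greedy mechanisms of Jalaly and Tardos toss a coin between the most valuable seller and a greedy set. They can be derandomized, with ratio $4.56$, by consulting the exact optimum, which takes exponentially many value queries. The usual approximation oracles cannot take the place of the optimum, because their answer may fall when a cost falls.

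We show that neither a better oracle nor a better rule can repair this. Let costs lie in $[B/k,B]$, with $n>k^{15}$. Every oracle that makes polynomially many queries, and whose expected answer never falls when a cost falls, has ratio $\Omega(k/\log n)$. Reporting the value of the best single seller already has ratio $k$. For large $n$, every deterministic truthful budget feasible mechanism that returns the most valuable seller or a prefix of the greedy order, and makes at most $2^{n^{1/25}}$ queries, has ratio at least $n^{1/100}$. Finally, for costs in $[B/k,B]$ and $n>k^{15}$, the best ratio of a deterministic truthful nonbossy mechanism with polynomially many queries is between $\Omega(\sqrt{k/\log n})$ and $O(\sqrt k)$, while unlimited queries give $2e$.
\end{abstract}

\section{Introduction}
We study the role of computation in \emph{budget feasible mechanism design} \cite{Sin10}, where a buyer procures items from strategic sellers and the payments must fit in her budget. For monotone submodular valuations, the classical approach sorts the sellers by marginal value per unit cost and hires a prefix of this order. The prefix can be poor when one seller is very valuable, so the mechanism must choose between the prefix and that seller. Jalaly and Tardos \cite{JT17} show that a random choice gives ratio $5$ in polynomial time. A deterministic choice, made by comparing the best seller with the optimum of the others, gives $4.56$ in exponential time.

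Jalaly and Tardos also point out what goes wrong if the optimum is replaced by an approximation. The optimum can only go down when a cost goes up, but the answer of an approximation algorithm can go up. They avoid this by calling the oracle separately for each seller, with that seller left out. This gives efficient oracle mechanisms that are randomized or need a large market, but it gives no efficient version of their deterministic mechanism. Two questions remain. Is there an efficient approximation oracle that is monotone in the costs? If not, is there any other efficient rule for choosing truthfully between the best seller and the greedy prefix? We answer both in the negative, with a polynomial gap.

\paragraph{Our Model}
There are $n$ sellers, each with one item and one private cost. The valuation $v$ is public, monotone and submodular, and is accessed through value queries. We count only queries, so our lower bounds need no complexity assumption. The benchmark $\opt$ is the largest value of a set whose cost is within the budget $B$. An instance is \emph{$k$-bounded} if all costs lie in $[B/k,B]$. On such instances the best single seller is a $k$-approximation.

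\paragraph{Our Contribution}
Table~\ref{tab} summarizes the results. In each of its three classes, a constant ratio is possible with unlimited queries, and we show that polynomially many queries force a ratio of $n^{\Omega(1)}$. To our knowledge, only constant lower bounds were known for these classes.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
 & Cost-monotone oracle & Det, greedy & Det, nonbossy\\
\hline
Upper bound$^*$ & $1$ & $4.56$ \cite{JT17} & $2e$\\
Upper bound & $k$ & $k$ & $O(\sqrt k)$\\
\hline
Previous lower bound & $\frac{e}{e-1}$ \cite{NW78} & $1+\sqrt2$ \cite{CGL11} & $1+\sqrt2$ \cite{CGL11}\\
Our lower bound & $\Omega(k/\log n)$ & $n^{1/100}$ & $\Omega(\sqrt{k/\log n})$\\
\hline
\end{tabular}
\caption{\small Ratios with polynomially many value queries, except that $^*$ allows unlimited queries. Det stands for deterministic, truthful and budget feasible. Entries that involve $k$, and the entry $2e$, are for $k$-bounded instances. The lower bounds in terms of $k$ assume $n>k^{15}$.}
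\label{tab}
\end{table}

\begin{itemize}
\item In Section~\ref{sec:oracle} we study \emph{cost-monotone} oracles, whose expected answer never falls when a cost falls. On $k$-bounded instances with $n\ge k^{15}$, such an oracle has ratio $\Omega(k/\log Q)$ if it makes at most $Q$ queries, where $Q\ge k$. If the oracle only sees the affordable sellers, we find the exact answer for fixed $k$. With $o(n^{d+1})$ queries the best ratio is $k/d$, attained by trying all sets of at most $d$ sellers. These bounds do not involve incentives, and they apply to the value of the set returned by any algorithm for submodular maximization.

\item In Section~\ref{sec:greedy} we consider \emph{greedy} mechanisms, which hire the most valuable seller or the beginning of the greedy order. The threshold and oracle mechanisms of \cite{JT17} are of this kind. We assume no oracle and no monotonicity beyond truthfulness. For large $n$, a deterministic greedy mechanism with at most $2^{n^{1/25}}$ queries has ratio at least $n^{1/100}$. A distribution over such mechanisms loses this factor with probability $\frac12-o(1)$ on some instance. The constant $\frac12$ is tight, so a coin toss is as reliable as an efficient greedy mechanism can be.

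\item In Section~\ref{sec:nonbossy} we drop the greedy form and require instead that the mechanism be nonbossy or (strongly) group strategyproof. On $k$-bounded instances with $n>k^{15}$, deterministic mechanisms of either kind have ratio $\Omega(\sqrt{k/\log Q})$. For nonbossy mechanisms with polynomially many queries this is tight up to $O(\sqrt{\log n})$.
\end{itemize}
All three results come from one construction, a chain of markets. Each step of the chain lowers some costs, and then replaces the valuation by a smaller one that the algorithm cannot tell from the old one. A monotone estimate survives both operations, while the optimum falls from $k$ to $O(\log Q)$.

\paragraph{Related Work}
Singer \cite{Sin10} introduced the problem. Chen, Gravin and Lu \cite{CGL11} gave the derandomization by the exact optimum, and lower bounds of $2$ and $1+\sqrt2$ for randomized and deterministic mechanisms. Their derandomization was made efficient for special valuations, such as coverage and experimental design, by replacing the optimum with a linear or concave relaxation \cite{Sin12,HIM14,ABM16}. Amanatidis, Birmpas and Markakis \cite{ABM17} give a general scheme of this type. Our results show that no substitute for these relaxations exists in the value query model.

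Whether any efficient deterministic mechanism has a constant ratio was asked in \cite{AKS19}. Balkanski et al.\ \cite{BGG22} settled the question with a clock auction of ratio $4.75$, and Han and Lu \cite{HL26} reached $3.796$. So our bounds cannot extend to all truthful mechanisms. They show that these works had to leave the greedy form, and that the weak group strategyproofness of clock auctions cannot be strengthened to the strong kind in an efficient deterministic mechanism of constant ratio.

Nemhauser and Wolsey \cite{NW78} proved that polynomially many queries cannot beat $e/(e-1)$, a ratio attained under a knapsack constraint by \cite{Svi04}. Polynomial lower bounds are known for approximating a submodular function on all sets at once \cite{GHIM09,SF11}. There the queries are made before the set of interest is known, whereas our oracles see the costs first.

The closest work in technique is that of Dughmi and Vondr\'ak \cite{DV11}, which follows \cite{Dob11}. They amplify a constant symmetry gap to a polynomial one, for truthful mechanisms whose bidders have private submodular valuations. We take from them the idea of amplifying over logarithmically many levels. In our setting the valuation is public, each seller holds a single number, and the amplification is driven by monotonicity in the costs. One step of our chain is a variant of the two-block construction of \cite{MSV08,Von13}.

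\section{Preliminaries}
The set of sellers is $A=[n]$, and seller $i$ has cost $c_i>0$. Valuations are monotone and submodular with $v(\emptyset)=0$, and we write $m_i(S)=v(S\cup\{i\})-v(S)$. Sums, averages and truncations $\min\{v,k\}$ of valuations are valuations. Sellers with $c_i>B$ are discarded, and $i^*$ denotes the most valuable remaining seller. The \emph{greedy order} starts from $S_0=\emptyset$ and obtains $S_j$ by adding a seller $i\notin S_{j-1}$ that maximizes the bang per buck $m_i(S_{j-1})/c_i$.

All our mechanisms are individually rational and budget feasible. That is, losers are paid nothing, winners are paid at least their bids, and the payments total at most $B$. In particular,
\begin{equation}\label{eq:alone}
\text{a seller who bids $B$ and wins is the only winner.}
\end{equation}
We use the following form of Myerson's characterization.

\begin{theorem}[\cite{Mye81}]\label{thm:myerson}
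In a deterministic truthful mechanism, a winner who lowers his bid remains a winner. Conversely, an allocation rule with this property is truthful if each winner is paid the supremum of his winning bids.
\end{theorem}

An \emph{oracle} is a possibly randomized algorithm that reads the costs, queries $v$, and returns a number in $[0,\opt]$. It has \emph{ratio} $r$ if its expected answer is always at least $\opt/r$. It is \emph{cost-monotone} if, for fixed $v$ and $B$, its expected answer is nonincreasing in each cost. Query bounds are worst case, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Lower Bounds for Cost-Monotone Oracles}\label{sec:oracle}
We first treat oracles that only see the affordable sellers, where a short argument gives the exact ratio. We then build the chain that is used in the rest of the paper.

\subsection{The Exact Bound for Local Oracles}
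Call an oracle \emph{local} if its input consists only of the sellers with $c_i\le B$ and the restriction of $v$ to them. Its queries are counted in terms of the number $n$ of these sellers. If a local oracle is cost-monotone, then adding sellers cannot lower its expected answer.

For $d\le k$, let \textsc{Enumerate}$(d)$ return the largest value of a set of at most $d$ sellers whose cost is at most $B$. This oracle is local and cost-monotone, and makes $O(n^d)$ queries. Its ratio on $k$-bounded instances is at most $k/d$. Indeed, if we order an optimal set by repeatedly taking the largest marginal value, the first $d$ sellers carry at least a $d/k$ fraction of its value.

\begin{theorem}\label{thm:local}
Fix integers $1\le d<k$. A local cost-monotone oracle that makes $o(n^{d+1})$ queries has ratio at least $k/d$ on instances with unit costs and budget $k$.
\end{theorem}
\begin{proof}
Let $K_0=k,K_1,K_2,\dots$ be a simple random walk that stops when it reaches $d$, and let $g_j(s)=\E\min\{s,K_j\}$. For integer $s$,
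\[
g_{j+1}(s)=g_j(s)-\tfrac12\Pr[K_j=s>d].
\]
Let $Q(n)$ bound the number of queries. Fix $L$ and $\varepsilon>0$, and choose $k=n_0<n_1<\dots<n_L$ with $Q(n_{j+1})(n_j/n_{j+1})^{d+1}\le\varepsilon$. Let $C_L$ be a set of $n_L$ sellers, and let $C_j$ be a uniformly random $n_j$-subset of $C_{j+1}$. Write $x_j$ for the expected answer on the sellers $C_j$ with valuation $g_j(|S|)$.

For $S\subseteq C_{j+1}$ define
\[
u(S)=\E\Big[\min\{|S|,K_j\}-\tfrac12\,\one\big[\,|S|=K_j>d\text{ and }S\not\subseteq C_j\big]\Big],
\]
where the expectation is over $K_j$. For a fixed value $K$ of $K_j$, the marginal value of a seller with respect to a set of size $s$ is $1$ if $s<K-1$, lies in $[\frac12,1]$ if $s=K-1$, lies in $[0,\frac12]$ if $s=K$, and is $0$ if $s>K$. So $u$ is a valuation. (Such perturbations of a single level are familiar from \cite{NS06}.)

On subsets of $C_j$ we have $u(S)=g_j(|S|)$. By monotonicity, the expected answer on $(C_{j+1},u)$ is at least $x_j$. On the other hand, $u(S)=g_{j+1}(|S|)$ unless $S\subseteq C_j$ and $|S|>d$. Fix $C_{j+1}$ and the oracle's coins, and consider its run on $g_{j+1}(|S|)$. The probability that this run queries such a set is at most $\varepsilon$, and otherwise the run on $u$ is identical. Answers lie in $[0,k]$, so $x_{j+1}\ge x_j-k\varepsilon$.

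If the ratio is $r$, it follows that $k/r\le x_0\le x_L+Lk\varepsilon\le g_L(k)+Lk\varepsilon$. Let $\varepsilon\to0$ and then $L\to\infty$. The walk reaches $d$ almost surely, so $g_L(k)\to d$.
\end{proof}

\subsection{A Chain of Indistinguishable Markets}
The proof above needs very many sellers, and it relies on the oracle not seeing the sellers who will arrive later. The next lemma removes both restrictions. Think of $C$ as the set of sellers who are currently cheap. Given $k$, call a valuation on a set $N$ \emph{standard} if $v(i)=1$ for all $i\in N$ and $v(N)\le k$. A \emph{test} is a randomized algorithm that is given a set $C\subseteq N$, queries a standard valuation $v$ on any subsets of $N$, and returns a number in $[0,1]$.

\begin{lemma}\label{lem:chain}
Let $k\ge64$ and $Q\ge k$ be integers, let $|N|\ge k^{15}$, and let $L=\lceil12\log_2k\rceil$. There are random sets $C_0,C_L\subseteq N$ and random standard valuations $v_0,v_L$ with the following properties.
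\begin{enumerate}
\item[(a)] $v_0(S)=\min\{|S|,k\}$, and $|C_0|\ge k$ with probability at least $1-2/k$.
\item[(b)] $v_L(S)\le|S\setminus C_L|+O(\log Q)$ whenever $|S|\le k$.
\item[(c)] Let $0<\eta\le1$, and let $T_0,\dots,T_L$ be tests that make at most $Q$ queries. Suppose that $\eta\,\E T_j(v,C)\le\E T_{j+1}(v,C')$ for all $j<L$, all standard $v$ and all $C\subseteq C'$. Then
\[
\eta^L\,\E T_0(v_0,C_0)\le\E T_L(v_L,C_L)+3/k.
\]
\end{enumerate}
\end{lemma}

Consecutive markets will be joined by a function of two variables, which count the old and the new cheap sellers. Let $U$ be uniform on $[0,1]$, and let $\psi(x)=\E\min\{x,2U\}$. Thus $\psi(x)$ equals $x$ for $x\le0$, equals $x-x^2/4$ on $[0,2]$, and equals $1$ for $x\ge2$. With $x_+=\max\{x,0\}$, define on $\mathbb R^2$
\[
\phi(a,b)=\begin{cases}
\psi(a+b)&\text{if }a\le b_+,\\
\min\{b,0\}+1-(1-a)_+(1-b_+)&\text{if }a\ge b_+.
\end{cases}
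\]

\begin{lemma}\label{lem:phi}
The function $\phi$ is well defined and has the following properties.
\begin{enumerate}
\item[(i)] If $b\le0$, then $\phi(a,b)=\min\{a,1\}+b$.
\item[(ii)] If $a\le b$ or $b\ge1$, then $\phi(a,b)=\psi(a+b)$.
\item[(iii)] For $\varepsilon>0$, the increments $\phi(a+\varepsilon,b)-\phi(a,b)$ and $\phi(a,b+\varepsilon)-\phi(a,b)$ are nonnegative, and are nonincreasing in both $a$ and $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the boundary $a=b_+$, both formulas give $b$ if $b\le0$, give $2b-b^2$ if $0\le b\le1$, and give $1$ if $b\ge1$. So $\phi$ is well defined and continuous. Property (i) follows by substitution. For (ii), the only case not covered by the first formula is $a>b\ge1$, where both sides equal $1$.

For (iii), write $\langle x\rangle=\min\{1,x_+\}$, so that $\psi'(x)=\langle1-x/2\rangle$. Along each line parallel to an axis, $\phi$ is piecewise polynomial. Differentiating the two formulas gives the right derivatives
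\[
\partial_a\phi=\one[a<1]\,\Big\langle1-\min\Big\{b,\frac{a+b}2\Big\}\Big\rangle,
\qquad
\partial_b\phi=\begin{cases}1&\text{if }b<0,\\ \big\langle1-\max\{a,\frac{a+b}2\}\big\rangle&\text{if }b\ge0.\end{cases}
\]
Both are nonnegative and nonincreasing in each variable. The increments are their integrals.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
\emph{The markets.} Give each $i\in N$ an independent uniform label in $[0,1]$. For $0\le j\le L$, let $C_j$ consist of the sellers whose label is at most $p_j=2^{j+1}k/|N|$. Since $2^L\le2k^{12}$, we have $p_j\le4/k^2$. Set
\[
\delta=\frac1{1000},\qquad\mu=\Big\lceil\frac{6\ln Q}{\ln k}\Big\rceil\le\frac{7\ln Q}{\ln k},\qquad a_j=15000\ln Q+(j+1)\mu.
\]
Since $L=O(\log k)$, we have $a_L=O(\log Q)$. Let $K_j=k\,\xi_1\cdots\xi_j$, where the $\xi_i$ are independent and uniform on $[\delta,2-\delta]$. Define
\[
g_j(s)=\E\min\{s,a_j+K_j\},\qquad v_j(S)=\min\big\{k,\ |S\setminus C_j|+g_j(|S\cap C_j|)\big\}.
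\]
The function $g_j$ is deterministic, concave and nondecreasing, with $g_j(0)=0$ and $g_j(1)=1$. So $v_j$ is a standard valuation that depends only on $C_j$.

We have $g_0(s)=s$ for $s\le k$, and $|C_0|$ has mean $2k$ and variance at most $2k$. With Chebyshev's inequality this gives (a). For (b), note that
\[
\E\sqrt{\xi_1}\le\frac1{2(1-\delta)}\int_0^2\sqrt x\,dx=\frac{2\sqrt2}{3(1-\delta)}<0.9438<2^{-1/12}.
\]
Hence $g_L(k)\le a_L+\E\sqrt{kK_L}\le a_L+k\,2^{-L/12}\le a_L+1$.

\medskip\noindent\emph{The bridges.} Fix $j<L$. Put $\tau=a_j+\delta K_j$ and $\sigma=(1-\delta)K_j$, and define
\[
h_j(y,z)=\E\Big[\tau+\mu+\sigma\,\phi\Big(\frac{y-\tau}\sigma,\frac{z-\mu}\sigma\Big)\Big],
\]
where the expectation is over $K_j$. For a set $S$, let $y=|S\cap C_j|$ and $z=|S\cap(C_{j+1}\setminus C_j)|$, and let
\[
u_j(S)=\min\big\{k,\ |S\setminus C_{j+1}|+h_j(y,z)\big\}.
\]
Since $\tau+\sigma=a_j+K_j$, Lemma~\ref{lem:phi}(i) gives
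\begin{equation}\label{eq:old}
h_j(y,z)=z+g_j(y)\qquad\text{if }z\le\mu.
\end{equation}
Together with Lemma~\ref{lem:phi}(iii), this shows that $u_j$ is a standard valuation. We claim that it looks like $v_j$ to someone who knows only $C_j$, and like $v_{j+1}$ to someone who knows only $C_{j+1}$. Precisely, for every fixed set $S$,
\begin{equation}\label{eq:hide}
\Pr[u_j(S)\ne v_\ell(S)\mid C_\ell]\le Q^{-3}\qquad\text{for }\ell\in\{j,j+1\}.
\end{equation}

First let $\ell=j$. Let $R=S\setminus C_j$ if this set has at most $k+\mu$ members, and otherwise let $R$ be any $k+\mu$ of them. Suppose that $|R\cap C_{j+1}|\le\mu$. In the first case $z\le\mu$, and \eqref{eq:old} gives $u_j(S)=v_j(S)$. In the second case $|S\setminus C_{j+1}|\ge k$, and both values are $k$. Given $C_j$, the members of $R$ lie in $C_{j+1}$ independently, each with probability $p_j/(1-p_j)\le p_{j+1}\le4/k^2$. So
\[
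\Pr\big[|R\cap C_{j+1}|>\mu\ \big|\ C_j\big]\le\binom{k+\mu}{\mu+1}\Big(\frac4{k^2}\Big)^{\mu+1}\le\Big(\frac4k\Big)^{\mu+1}\le k^{-\mu/2}\le Q^{-3}.
\]

Now let $\ell=j+1$, and write $s=y+z$ and $\Delta=y-z$. The variable $\tau+\mu+2\sigma U$ has the same distribution as $a_{j+1}+K_{j+1}$. Therefore
\[
\E\Big[\tau+\mu+\sigma\,\psi\Big(\frac{s-\tau-\mu}\sigma\Big)\Big]=\E\min\{s,\tau+\mu+2\sigma U\}=g_{j+1}(s).
\]
If $u_j(S)\ne v_{j+1}(S)$, then $h_j(y,z)\ne g_{j+1}(s)$. By Lemma~\ref{lem:phi}(ii), some value $K$ of $K_j$ then has $\Delta>\tau-\mu$ and $z<\mu+\sigma$. For this $K$,
\[
\Delta>15000\ln Q+\delta K\qquad\text{and}\qquad z<15000\ln Q+K<\Delta/\delta.
\]
So $s=\Delta+2z<2001\Delta$, and hence $\Delta>\sqrt{6s\ln Q}$. This last event does not involve $K$. Given $C_{j+1}$, the number $s$ is fixed and $\Delta$ is a sum of $s$ independent fair signs. By Hoeffding's inequality the event has probability at most $Q^{-3}$. This proves \eqref{eq:hide}.

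\medskip\noindent\emph{Proof of (c).} Let $\ell\in\{j,j+1\}$. Once $C_\ell$ and the coins of $T_\ell$ are fixed, so are the queries of $T_\ell(v_\ell,C_\ell)$. By \eqref{eq:hide}, the run on $u_j$ is identical except with probability $Q^{-2}$. Writing $x_j=\E T_j(v_j,C_j)$, we obtain
\[
\eta x_j\le\eta\,\E T_j(u_j,C_j)+Q^{-2}\le\E T_{j+1}(u_j,C_{j+1})+Q^{-2}\le x_{j+1}+2Q^{-2}.
\]
Thus $\eta^Lx_0\le x_L+2L/Q^2$. Finally $2L/Q^2\le2L/k^2\le3/k$, because $k\ge64$.
\end{proof}

\subsection{General Oracles}
The chain gives a bound for oracles that see all of the sellers.

\begin{theorem}\label{thm:oracle}
Let $k\ge64$, $n\ge k^{15}$ and $Q\ge k$. Every cost-monotone oracle that makes at most $Q$ queries has ratio $\Omega(k/\log Q)$ on $k$-bounded instances with $n$ sellers.
\end{theorem}
\begin{proof}
Take $N=A$ and $B=k$. For every $j$, let $T_j(v,C)$ be $1/k$ times the oracle's answer when the sellers in $C$ cost $1$ and the others cost $k$. These tests satisfy the hypothesis of Lemma~\ref{lem:chain}(c) with $\eta=1$. If the ratio is $r$, then (a) gives $\E T_0(v_0,C_0)\ge(1-2/k)/r$. In the last market, an affordable set is a single seller or a subset of $C_L$ of size at most $k$. So (b) gives $\E T_L(v_L,C_L)=O(\log Q)/k$. Now (c) yields $1/r=O(\log Q)/k$.
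\end{proof}

For $k=\lfloor n^{1/15}\rfloor$ and polynomial $Q$, the bound is $\Omega(n^{1/15}/\log n)$. The failure of monotonicity is also large in size.

\begin{corollary}
Consider any oracle with a constant ratio and polynomially many queries. For every large $n$, there is an instance on which lowering some costs reduces its expected answer by more than $5\%$.
\end{corollary}
\begin{proof}
Otherwise the proof above applies with $\eta=0.95$ and $k=\lfloor n^{1/15}\rfloor$. Since $\eta^L\ge0.95\,k^{-0.89}$, it gives $r=\Omega(k^{0.11}/\log n)$, which is unbounded.
\end{proof}

\section{A Polynomial Lower Bound for Greedy Mechanisms}\label{sec:greedy}
Theorem~\ref{thm:oracle} does not yet rule out an efficient version of the $4.56$-approximation. Truthfulness only constrains what happens when a \emph{winner} lowers his bid, so the choice between $i^*$ and the greedy set need not be cost-monotone. In this section we show that the weaker constraint is already too strong.

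Call a deterministic mechanism \emph{$\lambda$-greedy} if, on every instance, it hires $i^*$ or it hires all of $S_j$ for every $j$ with $v(S_j)\le\opt/\lambda$. It may choose between the two options in any way, and it may hire other sellers too. A $\lambda$-greedy mechanism is also $\lambda'$-greedy for $\lambda'>\lambda$. The mechanisms of \cite{JT17} fit this definition.
\begin{itemize}
\item \textsc{Greedy-EOM}$(\alpha)$ hires the longest prefix of value at most $\alpha\cdot\opt$, so it is $(1/\alpha)$-greedy.
\item \textsc{Greedy-TM}$(\gamma)$ stops at the first seller whose bang per buck is below $v(S_j)/(\gamma B)$, where $j$ is his position. By submodularity, $\opt<v(S_{j-1})+v(S_j)/\gamma$ there. So it is $(1+1/\gamma)$-greedy.
\item \textsc{Greedy-OM}$(\alpha)$ hires the seller in position $j$ if $v(S_j)$ is at most $\alpha$ times the answer of an $r$-approximation oracle on the other sellers. That answer is at least $(\opt-v(S_j))/r$, so it is $(1+r/\alpha)$-greedy.
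\end{itemize}
Any rule that chooses between $i^*$ and one of these sets, such as \textsc{Deterministic-EOM}, is greedy with the same parameter. So is the rule that always hires $i^*$.

\begin{theorem}\label{thm:greedy}
Let $n$ be large. Let $M$ be a distribution over deterministic, truthful, budget feasible, $n^{1/100}$-greedy mechanisms, each making at most $2^{n^{1/25}}$ queries. There is an instance with $n$ sellers on which $M$ obtains less than $\opt/n^{1/100}$ with probability at least $\frac12-o(1)$.
\end{theorem}

The idea is to add sellers of small total value who steer the greedy order. They bring each seller of the chain to the front in turn. That seller then wins, so his cost can be lowered.

\paragraph{The instances.}
Choose a prime $q$ with $n^{1/46}\le q\le2n^{1/46}$, and set
\[
B=k=q^3,\qquad Q=2^{q^2},\qquad D=q/45.
\]
For large $n$ we have $D>1$ and $Q\ge\max\{k,2^{n^{1/25}}\}$. Let $L$ be as in Lemma~\ref{lem:chain}. There are three kinds of sellers.
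\begin{itemize}
\item The set $N$ of \emph{workers} has one member for each polynomial of degree less than $45$ over $\mathbb F_q$, so $|N|=k^{15}$. Worker $i$ covers the graph $G_i\subseteq\mathbb F_q^2$ of his polynomial. Each graph has $q$ points, and two graphs share at most $44$.
\item There are $P=L|N|+1$ \emph{selectors} $s_1,\dots,s_P$. Let $i(1),\dots,i(P)$ run through the workers cyclically. Selector $s_t$ covers $\mathbb F_q^2\setminus G_{i(t)}$.
\item There is one \emph{star}, written $\star$.
\end{itemize}
These are $O(q^{45}\log q)\le n$ sellers. Any remaining sellers have no value and cost $B$.

Let $\mathrm{cov}(S)$ be the number of points covered by $S$. Let $\mathrm{link}(S)$ be $0$, $q$ or $2q$ if $S$ contains zero, one, or at least three selectors. If $S$ contains exactly two, let $\mathrm{link}(S)=(\frac32+\frac t{2P})q$ when they are $s_t$ and $s_{t+1}$ for some $t$, and let $\mathrm{link}(S)=\frac32q$ otherwise. The first selector adds $q$, the second adds between $q/2$ and $q$, the third adds between $0$ and $q/2$, and later ones add nothing. So $\mathrm{link}$ is a valuation. Given a standard valuation $v$ on $N$, the buyer's valuation is
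\[
V(S)=v(S\cap N)+\mathrm{cov}(S)+\mathrm{link}(S)+q^{5/2}\,\one[\star\in S].
\]
A query to $V$ needs one query to $v$.

For $1\le t\le P$ and $C\subseteq N$, define the cost vector $c(t,C)$ as follows. The star costs $B$. Workers in $C$ cost $1$, and other workers cost $D$. Selector $s_\ell$ costs
\[
2D\Big(1+\frac{P-\ell}{2P^2}\Big)\ \text{ if }\ell\le t,\qquad\text{and}\qquad 2D\Big(1+\frac1{2P}\Big)\ \text{ if }\ell>t.
\]
Selector costs lie in $[2D,3D]$ and are within a factor $1+\frac1{2P}$ of each other. The unique cheapest selector is $s_t$. In all of these instances $i^*=\star$ and $\opt\ge q^{5/2}$.

\begin{lemma}\label{lem:order}
For every standard $v$, every $C\subseteq N$ and every $t<P$, the greedy order under $c(t,C)$ begins with $s_t,\,i(t),\,s_{t+1}$. These three sellers have value at most $2q^2$ together.
\end{lemma}
\begin{proof}
The star's bang per buck is always below $1$. At the first step every selector has value $q^2$, and so has bang per buck at least $q^2/(3D)=15q$. A worker has at most $q+1$. Hence the cheapest selector $s_t$ comes first.

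Now only $G_{i(t)}$ is uncovered. Worker $i(t)$ has marginal value $q+1$, and so has bang per buck at least $(q+1)/D>45$. Another worker has marginal value at most $44+1$ and cost at least $1$. A selector has marginal value at most $2q$ and cost at least $2D$. Neither has bang per buck above $45$, so $i(t)$ comes second.

Now every point is covered, and each worker has bang per buck at most $1$. Selector $s_{t+1}$ has marginal value $\frac q2\cdot\frac{P+t}P$, and so has bang per buck at least $q/(6D)>1$. Every other selector has marginal value at most $\frac q2\cdot\frac{P+t-1}P$. Since $\frac{P+t}{P+t-1}>1+\frac1{2P}$, the difference in costs cannot make up for this. So $s_{t+1}$ comes third. The three have value at most $1+q^2+2q\le2q^2$.
\end{proof}

\begin{lemma}\label{lem:move}
Fix a standard $v$ and a deterministic, truthful, budget feasible, $n^{1/100}$-greedy mechanism. Let $j<L$ and $C\subseteq C'\subseteq N$. If the star loses under $c(j|N|+1,C)$, then he loses under $c((j+1)|N|+1,C')$.
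\end{lemma}
\begin{proof}
Suppose that the star loses under $c(t,X)$ for some $t<P$ and $X\subseteq N$. For large $n$ we have $2q^2\le q^{5/2}/n^{1/100}\le\opt/n^{1/100}$. By Lemma~\ref{lem:order}, both $i(t)$ and $s_{t+1}$ win. By Theorem~\ref{thm:myerson}, either of them still wins after lowering his bid, and then the star loses by \eqref{eq:alone}. So the star loses under $c(t,X\cup\{i(t)\})$, and also under $c(t+1,X)$.

Start from $c(j|N|+1,C)$. For $t=j|N|+1,\dots,(j+1)|N|$, add $i(t)$ to the current set if $i(t)\in C'$, and then advance from $t$ to $t+1$. The star loses after each move. Every worker occurs once as $i(t)$, so we end at $c((j+1)|N|+1,C')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Let $T_j(v,C)$ run $M$ on the valuation $V$ and the costs $c(j|N|+1,C)$, and return $1$ if the star loses and $0$ otherwise. By Lemma~\ref{lem:move}, these tests satisfy the hypothesis of Lemma~\ref{lem:chain}(c) with $\eta=1$. Together with (a), this gives
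\[
\Pr\big[T_0(v_0,C_0)=0\text{ and }|C_0|\ge k\big]+\Pr\big[T_L(v_L,C_L)=1\big]\ge1-5/k.
\]
In the first event the star is the only winner. So $M$ obtains $q^{5/2}$, while $\opt\ge k=q^3$.

In the second event the star loses. The winners cost at most $B$, so they include at most $k$ workers, of whom at most $B/D=45q^2$ are outside $C_L$. By (b), their value is at most
\[
45q^2+O(\log Q)+q^2+2q=O(q^2),
\]
while $\opt\ge q^{5/2}$.

In both events $M$ loses a factor $\Omega(\sqrt q)=\Omega(n^{1/92})$, which exceeds $n^{1/100}$ for large $n$. One of the two events has probability at least $\frac12-\frac3k$. By averaging, the same holds over the coins of $M$ alone, for some fixed instance.
\end{proof}

\begin{corollary}
Let $n$ be large. Every deterministic truthful budget feasible mechanism that always returns $i^*$ or a prefix of the greedy order, and makes at most $2^{n^{1/25}}$ queries, has ratio at least $n^{1/100}$.
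\end{corollary}
\begin{proof}
If the ratio were smaller, every prefix that it returns would have value above $\opt/n^{1/100}$ whenever $\opt>0$. The mechanism would then be $n^{1/100}$-greedy, and Theorem~\ref{thm:greedy} would contradict its ratio.
\end{proof}

The probability $\frac12$ in Theorem~\ref{thm:greedy} cannot be raised. The mechanism \textsc{Greedy-TM}$(\frac12)$ is truthful and budget feasible \cite{CGL11}, and its output $S$ satisfies $3v(S)+2v(i^*)\ge\opt$ \cite[Lemma~3.2]{JT17}. So a fair coin between $S$ and $i^*$ obtains $\opt/5$ with probability at least $\frac12$.

\section{Application to Nonbossy and Group Strategyproof Mechanisms}\label{sec:nonbossy}
In this section the mechanism is deterministic but may have any form, and bids lie in $[B/k,B]$. It is \emph{nonbossy} \cite{SS81} if a seller cannot change the winning set without changing whether he himself wins. It is \emph{group strategyproof} if no coalition can misreport so that no member is worse off and some member is better off. Both notions lead to a group version of Myerson's condition. Call a mechanism \emph{group monotone} if, whenever some losers all strictly raise their bids, they all remain losers.

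\begin{proposition}
A mechanism that is truthful and nonbossy, or that is group strategyproof, is group monotone.
\end{proposition}
\begin{proof}
In the first case, raise the bids one at a time. At each step the seller remains a loser by Theorem~\ref{thm:myerson}, so the winning set does not change. In the second case, take the original bids to be the true costs. After the raise, a member of the group who loses still has utility $0$, and a member who wins is paid more than his cost. So no member can win.
\end{proof}

\begin{theorem}\label{thm:group}
Let $k\ge64$, $n>k^{15}$ and $Q\ge k$. Every deterministic group monotone budget feasible mechanism that makes at most $Q$ queries has ratio $\Omega(\sqrt{k/\log Q})$ on $k$-bounded instances with $n$ sellers.
\end{theorem}
\begin{proof}
Let $B=k$ and $w=\sqrt{k\ln Q}$. Set aside one seller $\star$, and let $N$ be the rest. For a standard $v$, use the valuation $v(S\cap N)+w\,\one[\star\in S]$. Let $T_j(v,C)$ run the mechanism with cost $2-j/L$ for the sellers in $C$ and cost $k$ for all others. It returns $1$ if some seller in $C$ wins, and $0$ otherwise.

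Let $C\subseteq C'$. The bids used by $T_j(v,C)$ are obtained from those used by $T_{j+1}(v,C')$ by strictly raising the bid of every seller in $C'$. By group monotonicity, $T_{j+1}(v,C')=0$ implies $T_j(v,C)=0$. So Lemma~\ref{lem:chain} applies with $\eta=1$. As in the previous section, one of two events has positive probability.

The first is that $T_0(v_0,C_0)=0$ and $|C_0|\ge k$. Then every winner bids $B$, so there is at most one winner. The value is at most $w$, while $\opt\ge\lfloor k/2\rfloor$.

The second is that $T_L(v_L,C_L)=1$. Then by \eqref{eq:alone} all winners are in $C_L$. The value is $O(\log Q)$ by Lemma~\ref{lem:chain}(b), while $\opt\ge w$. In both cases the ratio is $\Omega(\sqrt{k/\log Q})$.
\end{proof}

For nonbossy mechanisms this bound is nearly tight, and it is caused by the limit on queries. We prove the following theorem in Appendix~\ref{app}.

\begin{theorem}\label{thm:upper}
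On $k$-bounded instances with $k\ge2$, there are deterministic, truthful, nonbossy and budget feasible mechanisms
\begin{enumerate}
\item[(a)] with ratio $2\sqrt k+8\log_2k+1$, making $O(n^2)$ queries;
\item[(b)] with ratio $2e$, making at most $2^n$ queries.
\end{enumerate}
\end{theorem}

\appendix
\section{Deferred Proof of Theorem~\ref{thm:upper}}\label{app}
All costs are at most $B$, so $i^*$ does not depend on the bids. Let $v^*=v(i^*)$, which we may assume is positive, and let $O$ be an optimal set. Ties are broken in a fixed order.

\paragraph{The efficient mechanism.}
Let $R=\lfloor\log_2k\rfloor$ and $b_\ell=\lfloor2^\ell/(2R)\rfloor$. A seller accepts an offer if it is at least his bid, and is then hired at that price.

\begin{algorithm}[H]
\DontPrintSemicolon
\textsc{Posted-Prices}$(k,A,B)$\;
Offer $B/2$ to the sellers $i\ne i^*$ with $v(i)\ge v^*/\sqrt k$, in decreasing order of $v(i)$, until one accepts; call him $h$\;
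\lIf{nobody accepts}{hire $i^*$ at price $B$ and halt}
\For{$\ell=1$ \KwTo $R$}{
 \While{fewer than $b_\ell$ sellers were hired in this round, and some $i\ne i^*$ has had no offer}{
  Offer $B/2^\ell$ to such a seller with the largest marginal value for the set hired so far\;
 }
}
\end{algorithm}

\begin{proof}[Proof of (a)]
Each seller gets at most one offer, and the run depends on his bid only through his answer, which also decides whether he wins. So the mechanism is truthful and nonbossy. It pays $B$ to $i^*$, or else at most $B/2+R\cdot B/(2R)=B$ in total. It makes $O(n^2)$ queries.

At most one member of $O$ costs more than $B/2$. Let $O'$ be $O$ without this member and without $i^*$, so that $\opt\le2v^*+v(O')$. If nobody accepts in the first phase, then each member of $O'$ has value below $v^*/\sqrt k$, and $\opt\le(2+\sqrt k)v^*$.

Otherwise let $W$ be the final set. We have $v^*\le\sqrt k\,v(h)$, and every member of $O'$ has value at most $v(h)$. Split $O'$ into the classes $O_\ell$ of sellers with cost in $(B/2^{\ell+1},B/2^\ell]$, for $1\le\ell\le R$. Sellers in classes with $b_\ell=0$ cost more than $B/(4R)$, so together they have value at most $4R\,v(h)$.

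If $b_\ell\ge1$, then $|O_\ell|\le2^{\ell+1}\le8Rb_\ell$. Let $\Gamma_\ell$ be the value gained in round $\ell$. A seller $i\in O_\ell\setminus W$ had no offer by the end of that round, since he would have accepted it. So the round hired $b_\ell$ sellers, each of whom added at least $m_i(W)$. Hence $\sum_{i\in O_\ell\setminus W}m_i(W)\le8R\Gamma_\ell$. Since $v(W)=v(h)+\sum_\ell\Gamma_\ell$, we conclude that
\[
\opt\le2v^*+4R\,v(h)+v(W)+8R\sum_\ell\Gamma_\ell\le(2\sqrt k+8R+1)\,v(W).\qedhere
\]
\end{proof}

\paragraph{The exponential mechanism.}
This mechanism maximizes a logarithmic potential. The use of such potentials under a budget is not new; see \cite{ABL26,HL26}.

\begin{algorithm}[H]
\DontPrintSemicolon
\textsc{Potential}$(A,B)$\;
Give each set $S\subseteq A\setminus\{i^*\}$ the score $\ln(1+v(S)/v^*)-c(S)/B$\;
Give the set $\{i^*\}$ the score $\ln2$\;
\Return a set of highest score, with threshold payments
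\end{algorithm}

\begin{proof}[Proof of (b)]
The bid of $i^*$ is ignored, and he is paid $B$ if he wins. The bid of any other seller shifts the scores of all sets that contain him by the same amount, and does not affect the other scores. So the rule is monotone and nonbossy, and it is truthful by Theorem~\ref{thm:myerson}.

Suppose that a set $S\ne\{i^*\}$ wins. Its score is at least $\ln2$, so $v(S)\ge v^*$. A seller $i\in S$ loses as soon as $S\setminus\{i\}$ has a higher score than $S$. His payment is therefore at most
\[
B\ln\frac{v^*+v(S)}{v^*+v(S\setminus\{i\})}\le B\,\frac{m_i(S\setminus\{i\})}{v^*+v(S\setminus\{i\})}\le B\,\frac{m_i(S\setminus\{i\})}{v(S)}.
\]
By submodularity these bounds sum to at most $B$.

Finally, $O\setminus\{i^*\}$ has score at least $\ln(\opt/v^*)-1$. If $\{i^*\}$ wins, this gives $\opt\le2e\,v^*$. If another set $S$ wins, it gives $\opt\le e(v^*+v(S))\le2e\,v(S)$.
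\end{proof}

\end{document}
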